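# The price of few input levels in data-driven control of bilinear systems with convex input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatzikiriakos, Strässer, Allgöwer and Iannelli identify a bilinear system with $m$ inputs by applying the zero input and $m$ constant inputs that form a basis. They ask how the choice of basis affects identification and control. We determine how much even the best basis can lose. We consider Gaussian noise, at least $m$ states, a compact convex input set around the origin, and an isotropic residual bound below the noise level. In the worst case over input sets, a scheme with $m+k$ nonzero input levels, $0\le k\le m$, needs $\min\{m^{2/3},(m/k)^2\}$ times as many samples as an unrestricted scheme, up to logarithmic factors. The lower bound holds on a random polytope, for every estimator and every adaptive choice of levels. The upper bound does not require a symmetric input set. For a class of fully actuated unstable plants, the same factor governs the data needed to find a stabilizing controller with an invariant ball. The main tool is a count of small singular values that holds simultaneously for all weighted bases in the polytope.

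## 1 Introduction

A bilinear system becomes affine when its input is held constant. A system with $m$ inputs can therefore be identified from $m+1$ linear or affine regressions: one for the zero input and one for each vector of a basis of the input space. This experiment is common for bilinear Koopman models (Nüske et al., 2023). Chatzikiriakos et al. (2024) use it to bound the model residual from finitely many noisy samples, and then design a controller that is robust to this residual. They observe in their first remark that any basis may be used, and they leave its effect open. Their inputs are confined to a compact set during operation. If the experiments obey the same constraint, it is not clear that a good basis exists at all.

**Related works.** Finite sample identification of bilinear systems is studied by Sattar et al. (2022) and surveyed by Sattar et al. (2026). Closest to our question, Schmitz et al. (2025) maximize the smallest singular value of the input data matrix. For inputs in a Euclidean ball, they show that the $m+1$ vertices of a regular simplex are optimal. For linear systems, lower bounds are known for input design (Chatzikiriakos et al., 2025) and for stabilization (Tsiamis et al., 2022; Zeng et al., 2023). These do not restrict the number of input values.

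In statistical terms, we ask for the E-efficiency of designs with few support points. Spectral sparsification (Batson et al., 2012; Boutsidis et al., 2014) shows that $m+k$ points, $1\le k\le m$, lose at most a factor $O((m/k)^2)$. A lower bound on a convex set must also exclude all convex combinations of the candidate points.

The same difficulty arises for the Banach–Mazur distance to the cross-polytope. There, the random polytopes of Gluskin (1981) were analyzed by Szarek (1990), Tikhomirov (2019) and Friedland (2026a,b). The largest such distance is now known to be $O(m^{2/3})$ (Friedland et al., 2026) and at least of order $m^{2/3}(\log m)^{-5/6}$ (Friedland, 2026c). For our problem, the latter bound yields a loss of order $m^{1/3}$ up to logarithms (Remark 6).

**Contribution.** We show that the worst-case loss of the best basis over convex input sets has exponent $2/3$, and we determine how it decreases with $k$ additional levels. The main result is the lower bound. It rests on a uniform estimate for a Gaussian polytope: every suitably normalized weighted basis has at least $c\theta m$ singular values below $\theta$, down to $\theta=m^{-1/3}$ times a logarithmic factor. For symmetric sets, the corresponding upper bound follows from a classical construction (Bourgain and Szarek, 1988; Giannopoulos, 1995; Youssef, 2014). We extend it to sets without symmetry. We then convert both bounds into minimax sample complexities under Gaussian noise, for identification and for the control of a specific class of plants.

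**Outline.** Section 2 states the problem. Section 3 proves the bounds for identification, and Section 4 treats controller design. Section 5 gives examples and Section 6 concludes. Three technical lemmas are proved in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. A chi-squared variable with $d$ degrees of freedom is denoted by $\chi_d^2$. A number is dyadic if it is an integer power of two. We set $m/0=\infty$.

## 2 Problem setup

We study the unknown system

$$x_+=Ax+B_0u+\sum_{i=1}^m[u]_iA_ix+w \tag{1}$$

with state $x\in\mathbb R^n$ and input $u\in\mathbb U\subset\mathbb R^m$, where $m\ge2$.

**Assumption 1.** The noise is i.i.d. $\mathcal N(0,\sigma_w^2I)$. The set $\mathbb U$ is compact and convex, contains the origin in its interior, and lies in the Euclidean unit ball.

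The last condition only fixes the scale of the input.

**Definition 2.** A *$q$-level scheme of length $T$* selects $(x^{(\ell)},u^{(\ell)})\in\mathbb R^n\times\mathbb U$ and observes $x_+^{(\ell)}$, for $\ell=1,\dots,T$. It uses at most $q$ distinct nonzero inputs. Its selections and its output are measurable functions of the preceding data and of independent randomness. The value $q=\infty$ imposes no restriction.

The scheme of Chatzikiriakos et al. (2024), with any basis in $\mathbb U$, has $q=m$. Definition 2 also admits trajectory data, unequal experiment lengths, and levels that are chosen during the experiment.

Let $r(x,u)$ be the difference between the noise-free successor states of the true and the estimated system. The robust designs in that work rest on a quadratic bound for $r$ with a weight $Q_\Delta$. We take $Q_\Delta=\varepsilon^2I$, that is,

$$\|r(x,u)\|^2\le\varepsilon^2\big(\|x\|^2+\|u\|^2\big)\qquad\forall x\in\mathbb R^n,\ u\in\mathbb U. \tag{2}$$

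Let $T_q^\star$ be the least length of a $q$-level scheme that achieves (2) with probability at least $1-\delta$ for every system (1). Our goal is to compare $T_q^\star$ with $T_\infty^\star$.

To this end, define the attainable information matrices and their best smallest eigenvalue,

$$\mathcal M_q=\Big\{\sum_{i=1}^qp_iv_iv_i^\top:\ v_i\in\mathbb U,\ p_i\ge0,\ \sum_i p_i\le1\Big\},\qquad \lambda_q=\max_{M\in\mathcal M_q}\lambda_{\min}(M).$$

Carathéodory's theorem gives $\mathcal M_\infty=\mathcal M_{m^2}$. Taking traces gives $\lambda_q\le1/m$.

## 3 Finite sample bounds for few input levels

We first bound $\lambda_\infty/\lambda_q$ from both sides. We then show that this ratio determines the sample complexity.

### 3.1 Construction of input levels

We use two published results.

- **Sparsification** (Boutsidis et al., 2014, dual set spectral-Frobenius lemma). Let $\sum_{j=1}^Jy_jy_j^\top=I_m$, $p_j\ge0$ and $m<q\le J$. There are $s_j\ge0$, at most $q$ of them nonzero, with $\sum_js_jy_jy_j^\top\succeq(1-\sqrt{m/q})^2I$ and $\sum_js_jp_j\le\sum_jp_j$.
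- **Restricted invertibility** (Spielman and Srivastava, 2012). Let $\frac1J\sum_{j=1}^Ju_ju_j^\top=I_m$ and $1\le q<m$. Some $q$ of the $u_j$ form a matrix whose smallest singular value is at least $\sqrt m-\sqrt q$.

**Theorem 3.** *Consider an input set satisfying Assumption 1 and a positive definite $M\in\mathcal M_\infty$.*

1. *For $1\le k\le m$, there is $M'\in\mathcal M_{m+k}$ with $M'\succeq\frac1{16}(k/m)^2M$.*
2. *There is $M'\in\mathcal M_m$ with $M'\succeq c(m\log m)^{-2/3}M$. If $\mathbb U=-\mathbb U$, the logarithm can be omitted.*

**Proof.** Write $M=\sum_{j=1}^{m^2}p_ju_ju_j^\top$. The first claim is the sparsification result with $y_j=\sqrt{p_j}M^{-1/2}u_j$, since $1-\sqrt{m/(m+k)}\ge k/(4m)$.

For the second claim, list each $u_j$ exactly $\lceil m^2p_j\rceil$ times. Let $\mathbb E$ denote the average over this list, which has at most $2m^2$ entries. Then $\mathbb E\,uu^\top\succeq M/2$. The claim is invariant under linear changes of coordinates, and we will not use the inclusion of $\mathbb U$ in the unit ball. Hence we may assume $\mathbb E\,uu^\top=I$.

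Let $|w|_{\mathbb U}=\inf\{t>0:w\in t\mathbb U\}$. For a matrix $W$ with columns $w_i$, put $\operatorname{cost}(W)=(\sum_i|w_i|_{\mathbb U}^2)^{1/2}$. Both functions are subadditive. For an invertible $W\in\mathbb R^{m\times m}$, the points $w_i/|w_i|_{\mathbb U}$ with weights proportional to $|w_i|_{\mathbb U}^2$ show that

$$WW^\top/\operatorname{cost}(W)^2\in\mathcal M_m. \tag{3}$$

**Completing a partial basis.** Fix an integer $1\le d\le m$. Restricted invertibility gives $m-d$ points with smallest singular value at least $d/(2\sqrt m)$. Multiplying them by $2\sqrt m/d$ gives a matrix $W_1$ with singular values at least one and cost at most $2m/d$. For $d=m$, the matrix $W_1$ is empty.

Let $f_1,\dots,f_d$ be an orthonormal basis of $E=\operatorname{range}(W_1)^\perp$. Then $W=[W_1\ f_1\cdots f_d]$ satisfies $WW^\top\succeq I$, and $f_j=\mathbb E[(u^\top f_j)u]$.

If $\mathbb U$ is symmetric, then $|f_j|_{\mathbb U}\le\mathbb E|u^\top f_j|\le1$. Thus $\operatorname{cost}(W)^2\le4(m/d)^2+d$, and (3) with $d=\lceil m^{2/3}\rceil$ proves the claim.

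**Removing negative coefficients.** In general, put $\gamma=4\sqrt{\log m}$ and $\alpha(u)=\gamma\|P_Eu\|/\sqrt d$, where $P_E$ projects onto $E$. Choose the $f_j$ so that $|u^\top f_j|\le\alpha(u)$ for all $j$ and all listed $u$. This is possible because a uniformly random orthonormal basis fails with probability at most $4m^3e^{-\gamma^2/2}<1$.

Let $b=\mathbb E[\alpha(u)u]$. Both $b$ and $f_j+b$ are nonnegative combinations of listed points. Since $\mathbb E\alpha^2=\gamma^2$, we obtain $|b|_{\mathbb U}\le\gamma$ and $|f_j+b|_{\mathbb U}\le2\gamma$.

Let $\zeta_0\in\mathbb R^m$ be the indicator of the last $d$ coordinates. If $\zeta-\zeta_0$ is entrywise nonnegative and has norm at most $6\sqrt d$, then

$$\operatorname{cost}(W+b\zeta^\top)\le2m/d+8\gamma\sqrt d. \tag{4}$$

**Controlling the rank-one term.** With $y=W^{-1}b$, we have $W+b\zeta^\top=W(I+y\zeta^\top)$ and

$$\|(I+y\zeta^\top)^{-1}\|\le1+\frac{\|y\|\,\|\zeta\|}{|1+\zeta^\top y|}.$$

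If $\|y\|\sqrt d\le1/2$, take $\zeta=\zeta_0$. The right-hand side is then at most $2$.

Otherwise, normalizing the positive or the negative part of $y$ gives a unit vector $\xi\ge0$ with $|\xi^\top y|\ge\|y\|/\sqrt2$. Take $\zeta=\zeta_0+6\sqrt d\,\xi$. Then $\|\zeta\|\le7\sqrt d$ and

$$|1+\zeta^\top y|\ge(6/\sqrt2-1-2)\|y\|\sqrt d\ge\|y\|\sqrt d.$$

In both cases, all singular values of $W+b\zeta^\top$ are at least $1/8$. Now use (3) and (4) with $d=\lceil(m/\gamma)^{2/3}\rceil$. $\square$

The comparison in Theorem 3 holds in the semidefinite order, so it is not tied to the Euclidean norm in (2).

### 3.2 An input set without a good basis

Let $N=4m$, and let $G=[g_1\cdots g_N]\in\mathbb R^{m\times N}$ have i.i.d. $\mathcal N(0,1/m)$ entries. A weighted basis in the polytope $\operatorname{conv}\{\pm g_j\}$ has the form $GZ$, where $Z$ may depend on $G$. The next result covers all such choices at once.

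**Proposition 4.** *There are absolute constants $c_*,C_*>0$ such that the following holds with probability tending to one as $m\to\infty$. The singular values of $G$ lie in $[1/2,4]$. Moreover, for every $Z=[z_1\cdots z_m]\in\mathbb R^{N\times m}$ with $\sum_i\|z_i\|_1^2\le m$ and every $\theta$ with*

$$C_*m^{-1/3}(\log m)^{5/3}\le\theta\le1,$$

*the matrix $GZ$ has at least $c_*\theta m$ singular values in $[0,\theta]$.*

**Proof.** Following Szarek (1990), we balance a very small probability for a fixed coefficient matrix against the number of sparse matrices. We sparsify by Maurey's empirical method (Pisier, 1981), which Friedland (2026a) also applies to these polytopes. Here we halve the resolution repeatedly, and use the randomness of $G$ at each resolution to control the next rounding error.

Throughout, $m$ is large and $L=\log m$. The claim about $G$ follows from Vershynin (2010, Corollary 5.35). For $V\in\mathbb R^{m\times m}$ with singular values $\sigma_i$, define the smoothed density

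$$F_V(t)=\sum_{i=1}^m\frac{t}{t^2+\sigma_i^2}.$$

Given a scale $s>0$, also define

$$R_V=(VV^\top+s^2I)^{-1/2},\qquad \tilde R_V=(V^\top V+s^2I)^{-1/2},$$

$$\Psi_V=\operatorname{tr}R_V=\operatorname{tr}\tilde R_V,\qquad \|\Delta\|_V=\|R_V^{1/2}\Delta\tilde R_V^{1/2}\|_F.$$

**Controlling sparse matrices.** For an integer $\nu\ge1$, let $\mathcal Z_\nu$ consist of the $N\times m$ matrices of the following form. There are positive integers $b_1,\dots,b_m$ with $\sum_ib_i\le2m$, and column $i$ equals $1/(\nu\sqrt{b_i})$ times a sum of $\nu b_i$ vectors from $\{0,\pm e_1,\dots,\pm e_N\}$. Such a column has $\ell_1$-norm at most $\sqrt{b_i}$, and

$$|\mathcal Z_\nu|\le4^m(8m+1)^{2\nu m}\le e^{3\nu mL}.$$

Apply Lemmas A.1 and A.2 with $y=4\nu mL$. Take a union bound over all $\nu$, all $Y\in\mathcal Z_\nu$, all dyadic $s\le t$ in $[1/m,1]$, and all nonempty $J\subset\{1,\dots,N\}$. The total failure probability is at most $CL^22^N\sum_{\nu\ge1}e^{-\nu mL}$, which tends to zero. Outside this event, every such $V=GY$ satisfies

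$$s^2F_V(t)^2\le8s^2F_V(s)^2+32\nu mL, \tag{5}$$

$$\frac1{|J|}\sum_{j\in J}g_j^\top R_Vg_j\le\frac2m\Big(\Psi_V+\frac{|J|}s\Big)+\frac{12\nu L}{|J|s}. \tag{6}$$

We fix a matrix $G$ with all these properties.

**Rounding a matrix.** Let $b_i$ be as above and let $Y$ have columns with $\|y_i\|_1\le\sqrt{b_i}$. For column $i$, draw $\nu b_i$ independent vectors. Each equals $\operatorname{sign}(Y_{ji})e_j$ with probability $|Y_{ji}|/\sqrt{b_i}$, and zero with the remaining probability. Divide their sum by $\nu\sqrt{b_i}$.

This gives a random $Y'\in\mathcal Z_\nu$ with independent columns and mean $Y$. The covariance of column $i$ is at most $\nu^{-1}\operatorname{diag}_j(|Y_{ji}|/\sqrt{b_i})$. Hence, for any fixed $V$,

$$\mathbb E\|G(Y'-Y)\|_V^2\le\frac1\nu\sum_i[\tilde R_V]_{ii}\sum_j\frac{|Y_{ji}|}{\sqrt{b_i}}\,g_j^\top R_Vg_j.$$

Some realization therefore satisfies

$$\|G(Y'-Y)\|_V^2\le\frac{\Psi_V}\nu\max_j g_j^\top R_Vg_j, \tag{7}$$

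where the maximum runs over the nonzero rows of $Y$.

**Choosing the parameters.** Fix $Z$ and $\theta$ as in the statement. Put $V_0=GZ$ and $b_i=\lfloor\|z_i\|_1^2\rfloor+1$. Let $s\in(\theta/64,\theta/32]$ be dyadic, and let $\mathcal T$ be the set of dyadic numbers in $[s,1]$. Define

$$\Phi=\max_{t\in\mathcal T}F_{V_0}(t),\qquad h=s\Phi,\qquad\eta=\frac1{200L}.$$

Since $\|V_0\|_F^2\le16m$, Jensen's inequality gives $\Phi\ge F_{V_0}(1)\ge m/17$. Thus $sm/17\le h\le m$, and $\eta^2h\ge1$ for large $m$. Let $\nu_0$ and $\nu_*$ be the dyadic numbers with

$$16m^2\le\nu_0<32m^2,\qquad \frac{h^2}{512mL}<\nu_*\le\frac{h^2}{256mL}.$$

For large $m$, we have $1\le\nu_*<\nu_0$.

We also need a bound on $\Psi_V$. For $0\le\sigma\le1$, the smallest $t\in\mathcal T$ with $t\ge\sigma$ satisfies $(\sigma^2+s^2)^{-1/2}\le4t/(t^2+\sigma^2)$. Singular values above one contribute at most $m$ to $\Psi_V$. Consequently,

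$$\max_{t\in\mathcal T}F_V(t)\le2\Phi\quad\Longrightarrow\quad\Psi_V\le m+8|\mathcal T|\Phi\le CL\Phi. \tag{8}$$

**Lowering the resolution.** We round $Z$ successively into $\mathcal Z_{\nu_0},\mathcal Z_{\nu_0/2},\dots,\mathcal Z_{\nu_*}$, keeping the same $b_i$. This takes at most $4L$ steps. Let $V$ be $G$ times the current coefficient matrix, and suppose that $F_V\le2\Phi$ on $\mathcal T$. We claim that the next step can be chosen to change $V$ by

$$\Delta+\Delta',\qquad\|\Delta\|_V^2\le\eta^2h,\qquad\operatorname{rank}\Delta'\le2\eta h. \tag{9}$$

For the first step, use (7) with $\Psi_V\le m/s$ and $g_j^\top R_Vg_j\le16/s$. This gives $\|\Delta\|_V^2\le1/(s^2m)\le1$ and $\Delta'=0$.

For a later step, let $V=GY$ with $Y\in\mathcal Z_\nu$ and $\nu>\nu_*$. Put $d=\lceil\eta h\rceil\le2\eta h$. By (6) with $|J|=d$ and by (8), all but at most $d$ indices $j$ satisfy

$$g_j^\top R_Vg_j\le\frac{CL\Phi}m+\frac{12\nu L}{\eta hs}.$$

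Set the exceptional rows of $Y$ to zero, which changes $V$ by a matrix $\Delta'$ of rank at most $d$. Round the resulting matrix into $\mathcal Z_{\nu/2}$, using (7) with the original $V$. Since $\Phi=h/s$ and $\nu>h^2/(512mL)$, the error satisfies

$$\|\Delta\|_V^2\le C\Big(\frac{L^2h^2}{s^2m\nu}+\frac{L^2}{\eta s^2}\Big)\le\frac{CL^3}{s^2}.$$

On the other hand, $\eta^2h\ge csm/L^2$ and $s^3m\ge(C_*/64)^3L^5$. Hence (9) holds if $C_*$ is large enough.

By Lemma A.3, a step of the form (9) changes each $F_V(t)$, $t\in\mathcal T$, by at most

$$2\eta\sqrt h\sqrt{2\Phi/s}+\frac{4\eta^2h+2\eta h}s\le5\eta\Phi.$$

The accumulated change is at most $\Phi/10$, so the hypothesis $F_V\le2\Phi$ persists by induction. We end with $V_*\in G\mathcal Z_{\nu_*}$ such that $|F_{V_*}-F_{V_0}|\le\Phi/10$ on $\mathcal T$.

**Counting singular values.** Apply (5) to $V_*$ at the scale that attains $\Phi$. This gives

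$$0.81h^2\le8s^2F_{V_*}(s)^2+h^2/8.$$

Hence $F_{V_*}(s)\ge0.29\Phi$ and $F_{V_0}(s)\ge\Phi/6$. For $\sigma>32s$, we have

$$\frac s{s^2+\sigma^2}\le\frac1{16}\cdot\frac{32s}{(32s)^2+\sigma^2}.$$

Let $K$ be the number of singular values of $V_0$ in $[0,32s]\subset[0,\theta]$. Since $32s\in\mathcal T$, we obtain $\Phi/6\le K/s+\Phi/16$. Therefore $K\ge sm/170\ge\theta m/10880$. $\square$

**Theorem 5.** *For every $m\ge2$, there is a symmetric polytope $\mathbb U$ with at most $8m$ vertices that satisfies Assumption 1 and, for all $0\le k\le m$,*

$$\lambda_\infty\ge\frac1{256m},\qquad\lambda_{m+k}\le\frac Cm\max\Big\{\frac{(\log m)^{10/3}}{m^{2/3}},\frac{k^2}{m^2}\Big\}.$$

**Proof.** For bounded $m$, take the cross-polytope and enlarge $C$. Otherwise, fix $G$ as in Proposition 4 and let $\mathbb U=\operatorname{conv}\{\pm g_j/4\}$. Equal weights on the points $g_j/4$ give the matrix $GG^\top/(64m)\succeq I/(256m)$.

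Now let $M=\sum_{i=1}^{m+k}p_iv_iv_i^\top\in\mathcal M_{m+k}$, with $v_i=Gy_i/4$ and $\|y_i\|_1\le1$. The columns $z_i=\sqrt{mp_i}\,y_i$, $i\le m$, satisfy $\sum_i\|z_i\|_1^2\le m$. Set

$$\theta=\max\{C_*m^{-1/3}(\log m)^{5/3},\ 2k/(c_*m)\}.$$

If $\theta>1$, the claim follows from $\lambda_{m+k}\le1/m$. Otherwise, Proposition 4 gives a subspace of dimension greater than $k$ on which $\|(GZ)^\top\xi\|\le\theta\|\xi\|$. It contains a unit vector $\xi$ orthogonal to $v_{m+1},\dots,v_{m+k}$. For this vector, $\xi^\top M\xi\le\theta^2/(16m)$. $\square$

**Remark 6.** Suppose that $\mathbb U$ is symmetric and the unit ball is its smallest enclosing ellipsoid. Then $\lambda_\infty=1/m$ by John's theorem. Expanding $u=\sum_i\alpha_iv_i\in\mathbb U$ in an optimal basis gives

$$\|\alpha\|_1^2\le\sum_i\alpha_i^2/p_i=u^\top M^{-1}u\le1/\lambda_m.$$

Thus the squared Banach–Mazur distance of $\mathbb U$ to the cross-polytope is at most $m\lambda_\infty/\lambda_m$. The distance bound of Friedland (2026c) therefore gives a ratio of at least $cm^{1/3}(\log m)^{-5/3}$ for some $\mathbb U$. Theorem 5 gives the square of this bound.

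### 3.3 Sample complexity with few input levels

Put $D=n+\log(1/\delta)$. The upper bound is attained by the following procedure, in which $C_1$ is a large absolute constant.

> **Algorithm 1.** Identification with at most $q$ levels.
>
> 1. Let $q'=\min\{q,2m\}$. Choose $(p_i,v_i)_{i\le q'}$ attaining $\lambda_{q'}$, with $\sum_ip_i=1$. Set $v_0=0$.
> 2. Set $T_0=\lceil C_1\sigma_w^2D/(\varepsilon^2\lambda_{q'})\rceil$ and $T_i=\lceil p_iT_0+C_1D\rceil$ for $i\ge1$.
> 3. For each $i=0,\dots,q'$, collect $T_i$ transitions with input $v_i$ and i.i.d. states $\mathcal N(0,I)$.
> 4. Return the least squares estimate of all matrices in (1).

For $q=m$, the regression separates by experiment and gives the estimator of Chatzikiriakos et al. (2024) in the basis $v_1,\dots,v_m$.

**Theorem 7.** *Consider system (1) under Assumption 1. Fix $\delta\in(0,1/8]$ and $m\le q\le\infty$. If $n\ge m$ and $0<\varepsilon\le\sigma_w$, then*

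$$T_q^\star\asymp\frac{\sigma_w^2\,(n+\log(1/\delta))}{\varepsilon^2\lambda_q}.$$

**Proof.** **Upper bound.** Write $\lambda=\lambda_{q'}$. Theorem 3 gives $\lambda\ge\lambda_q/16$. Since $T_0\ge C_1mD$, Algorithm 1 uses at most $6T_0$ samples.

The vector $(x,1)$ is isotropic and sub-Gaussian. By Vershynin (2010, Theorem 5.39) and a union bound, its Gram matrix in experiment $i$ is at least $T_iI/2$ for all $i$, with probability at least $1-\delta/2$. We condition on such states.

A linear functional of the regressor $(x,u,u\otimes x)$ has the form $x^\top(y_0+Yu)+y_1^\top u$. Its sum of squares over the data is at least

$$\frac{T_0}2\sum_{i\ge1}p_i\big(\|y_0\|^2+\|y_0+Yv_i\|^2+(y_1^\top v_i)^2\big)\ge\frac{T_0\lambda}6\big(\|y_0\|^2+\|Y\|_F^2+\|y_1\|^2\big).$$

Here we used $\|y_0\|^2+\|y_0+z\|^2\ge(\|y_0\|^2+\|z\|^2)/3$ and $\lambda\le1$. Thus, for unit vectors $\xi,x,u$, each of

$$\xi^\top(\hat A-A)x,\qquad\xi^\top(\hat B_0-B_0)u,\qquad\sum_i[u]_i\,\xi^\top(\hat A_i-A_i)x$$

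is centered Gaussian with variance at most $6\sigma_w^2/(T_0\lambda)\le6\varepsilon^2/(C_1D)$.

The maximum of each multilinear form is at most four times its maximum over $1/4$-nets of the spheres. These nets contain at most $9^{3n}$ tuples. With probability at least $1-\delta/2$, all three maxima are therefore at most $C\varepsilon/\sqrt{C_1}$. As $\|u\|\le1$ on $\mathbb U$, this implies (2) for large $C_1$.

**Lower bound.** We use the standard Bayesian argument. Fix $A$, set $A_i=0$, and give $B_0$ a Gaussian prior with independent entries of variance $\tau^2$. The selection rule contributes no factor depending on $B_0$ to the likelihood. Given the data, the rows of $B_0$ are therefore independent Gaussian vectors with covariance

$$\Sigma=\Big(\tau^{-2}I+\sigma_w^{-2}\sum_\ell u^{(\ell)}u^{(\ell)\top}\Big)^{-1}.$$

The sum belongs to $T\mathcal M_q$ for every realization. Hence a top unit eigenvector $z$ of $\Sigma$ satisfies

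$$\Sigma\succeq\rho^2zz^\top,\qquad\rho^{-2}:=\tau^{-2}+T\lambda_q/\sigma_w^2. \tag{10}$$

Condition (2), with $x=0$ and $u$ a small multiple of $z$, requires $\|(\hat B_0-B_0)z\|\le\varepsilon$. A ball has the largest probability under an isotropic Gaussian law when it is centered at the mean. It follows that $\mathbb P(\chi_n^2>\varepsilon^2/\rho^2)\le\delta$.

The median of $\chi_d^2$ is at least $d/3$, and $\mathbb P(\chi_d^2>y)\ge\mathbb P(\chi_1^2>y)\ge ce^{-y}$. Together these give

$$\mathbb P(\chi_d^2>y)\le\delta'\le\tfrac12\quad\Longrightarrow\quad y\ge c\big(d+\log(1/\delta')\big). \tag{11}$$

Applying (11) and letting $\tau\to\infty$ finishes the proof. $\square$

Theorems 3, 5 and 7 together answer the question of Section 2.

**Corollary 8.** *Let $n\ge m\ge2$, $0<\varepsilon\le\sigma_w$, $\delta\in(0,1/8]$ and $0\le k\le m$. Under Assumption 1,*

$$c\min\Big\{\frac{m^{2/3}}{(\log m)^{10/3}},\frac{m^2}{k^2}\Big\}\le\sup_{\mathbb U}\frac{T^\star_{m+k}}{T^\star_\infty}\le C\min\Big\{(m\log m)^{2/3},\frac{m^2}{k^2}\Big\}.$$

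In the worst case, the first $m^{2/3}$ additional levels gain at most a polylogarithmic factor. For $k\ge m^{2/3}(\log m)^{5/3}$, the two bounds agree up to constants. In particular, $2m$ levels always suffice for a bounded loss, whereas $m+o(m)$ levels do not.

## 4 Controller design with few input levels

A controller might need less data than a uniform residual bound. We now show that the loss persists for a control task.

Let $\mathcal P_a$ be the class of plants (1) with $n=m$ and

$$A=aI,\qquad\|B_0-I\|\le\tfrac12,\qquad\Big\|\sum_i[u]_iA_i\Big\|\le\|u\|\quad\forall u\in\mathbb R^m.$$

A scheme now returns a compact neighborhood $\mathcal X$ of the origin and a feedback $\kappa:\mathcal X\to\mathbb U$. It *succeeds* if, in the noise-free closed loop, $\mathcal X$ is invariant and the origin is exponentially stable on $\mathcal X$. The regional guarantees of Chatzikiriakos et al. (2024) have this form, with an ellipsoid $\mathcal X$. We do not require the scheme to estimate a model or $\kappa$ to be continuous.

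**Theorem 9.** *There is an absolute constant $a>1$ with the following property. Let Assumption 1 hold with $\sigma_w\ge1$, and fix $m\le q\le\infty$ and $\delta\in(0,1/8]$. Suppose that either*

1. *$\mathcal X$ must be a Euclidean ball centered at the origin, of any positive radius, or*
2. *$\mathcal X$ is unrestricted and $\delta\le e^{-m}$.*

*Then the least length of a $q$-level scheme that succeeds with probability at least $1-\delta$ on every plant in $\mathcal P_a$ is, up to absolute constants, $\sigma_w^2(m+\log(1/\delta))/\lambda_q$.*

**Proof.** **Upper bound.** Run Algorithm 1 with $\varepsilon=1/(20a)$. On the event (2), we have $\|\hat B_0-B_0\|\le\varepsilon$ and $\|\hat B_0^{-1}\|\le5/2$. For $u=\kappa(x)=-a\hat B_0^{-1}x$ and $\|x\|\le\varepsilon$,

$$\|x_+\|\le(\varepsilon+\|x\|)\|u\|\le\|x\|/4.$$

Let $\mathbb U$ contain the ball of radius $r_0\in(0,1]$ about the origin. Take for $\mathcal X$ the ball of radius $\varepsilon r_0$, which ensures $\kappa(\mathcal X)\subset\mathbb U$.

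**Lower bound.** Set $A_i=0$. Let $B_0-I$ have i.i.d. $\mathcal N(0,\tau^2)$ entries with $\tau=1/(5\sqrt D)$. By Vershynin (2010, Corollary 5.35), the plant lies in $\mathcal P_a$ with probability at least $1-\delta$. Invariance therefore fails with overall probability at most $2\delta$.

The posterior mean $\bar B$ satisfies $\mathbb E\|\bar B-I\|\le\mathbb E\|B_0-I\|\le2\tau\sqrt m\le2/5$. Hence $\|\bar B\|\le2$ with probability at least $3/5$. We condition on such data and take $z,\rho$ from (10).

There is a unit vector $\xi$ with $\bar B^\top\xi=\beta z$ and $|\beta|\le2$, where $\beta=0$ if $\bar B$ is singular. Let $x\in\mathcal X$ attain $h=\max_{x'\in\mathcal X}|\xi^\top x'|>0$, and put $u=\kappa(x)$. The successor $x_+=ax+B_0u$ is conditionally Gaussian, with mean $ax+\bar Bu$ and covariance $(u^\top\Sigma u)I$. Invariance requires $|\xi^\top x_+|\le h$. In case 1, it also requires $\|x_+\|\le h$. We distinguish two possibilities.

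- If $2|z^\top u|<(a-1)h$, the mean of $\xi^\top x_+$ lies outside $[-h,h]$. Invariance then fails with conditional probability at least $1/2$.
- Otherwise, $u^\top\Sigma u\ge\rho^2(a-1)^2h^2/4$. Invariance then fails with conditional probability at least $p:=\mathbb P\big(\chi_d^2>4\rho^{-2}/(a-1)^2\big)$, where $d=m$ in case 1 and $d=1$ in case 2.

Thus $2\delta\ge\frac35\min\{\frac12,p\}$, which forces $p\le4\delta$. In both cases $d+\log(1/(4\delta))\ge cD$, so (11) gives

$$25D+T\lambda_q/\sigma_w^2=\rho^{-2}\ge c(a-1)^2D.$$

Choosing $a$ with $c(a-1)^2\ge26$ yields $T\ge\sigma_w^2D/\lambda_q$. $\square$

The bounds of Corollary 8 therefore also hold for the control tasks in Theorem 9. These plants have bounded matrices and a well-conditioned $B_0$. The loss comes from the restriction on the experiment, and not from poor controllability.

## 5 Examples

**Balls and boxes.** For the Euclidean unit ball and the cross-polytope, the canonical basis gives $\lambda_m=\lambda_\infty=1/m$. For the box $[-m^{-1/2},m^{-1/2}]^m$, the orthonormal discrete cosine basis divided by $\sqrt2$ gives $\lambda_m\ge1/(2m)$. On these sets, a basis is optimal up to constants. Under the hypotheses of Theorem 7, the sample complexity has order $\sigma_w^2mD/\varepsilon^2$. The individual a priori bounds of Chatzikiriakos et al. (2024) add the squared errors of the columns of $B_0$, and so require at least of order $\sigma_w^2m^2D/\varepsilon^2$ samples for (2).

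**Actuators with a shared budget.** The polytope in Theorem 5 describes $4m$ actuators with random directions and a common $\ell_1$ budget. Under the same hypotheses, $2m$ levels need of order $\sigma_w^2mD/\varepsilon^2$ samples there. Every basis needs at least $c\sigma_w^2m^{5/3}D/(\varepsilon^2(\log m)^{10/3})$ samples. Our constants are not optimized, so this separation is a statement about large $m$.

**A finite input set.** Convexity cannot be dropped from the second part of Theorem 3. Let $\mathbb U$ consist of the origin and the $m+1$ unit vertices of a centered regular simplex. Equal weights give $\lambda_\infty=1/m$. If a vertex $v$ is omitted, then $v^\top Mv\le1/m^2$, so $\lambda_\infty/\lambda_m\ge m$.

## 6 Conclusion

Under Gaussian noise and the hypotheses of Corollary 8, the best basis of constant inputs loses a factor of $m^{2/3}$ in sample complexity, up to logarithms, in the worst case over convex input sets. Neither adaptivity nor a different estimator removes this loss, whereas doubling the number of levels reduces it to a constant. The same holds for the control tasks of Section 4. We have not determined the exact logarithmic factor, nor the loss for unrestricted invariant sets at a fixed confidence level.

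## Appendix A. Technical results for the proof of Proposition 4

We keep the notation of that proof. The first lemma shows that the smoothed density is unlikely to drop near zero, whatever the coefficient matrix. It modifies the familiar shift of the Wishart spectrum behind exact laws for the smallest eigenvalue (cf. Edelman, 1988).

**Lemma A.1.** *Fix $Y\in\mathbb R^{N\times m}$, $0<s\le t$ and $y>0$, and let $V=GY$. With probability at least $1-e^{-y}$,*

$$s^2F_V(t)^2\le8s^2F_V(s)^2+8y.$$

**Proof.** By Markov's inequality, it suffices to show

$$\mathbb E\exp\big(s^2F_V(t)^2/8-s^2F_V(s)^2\big)\le1.$$

The integrand is bounded and continuous in $Y$, so we may assume that $Y$ has rank $m$. Then $S=V^\top V$ has the Wishart density

$$f(S)\propto(\det S)^{-1/2}\exp\big(-\tfrac m2\operatorname{tr}((Y^\top Y)^{-1}S)\big),\qquad S\succ0.$$

This density is decreasing in the semidefinite order. Define

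$$\phi(\mu)=\mu-\frac{s^2}2\Big(\frac{t^2}{t^2+\mu}-\frac{s^2}{s^2+\mu}\Big).$$

We have $\phi(0)=0$, $\phi(\mu)\le\mu$ and $\phi'\ge1/2$. Hence $S\mapsto\phi(S)$ is a smooth bijection of the positive definite cone, and $f(\phi(S))\ge f(S)$.

Let $\mu_i$ be the eigenvalues of $S$. Put $\alpha_i=s^2/(s^2+\mu_i)$ and $\beta_i=st/(t^2+\mu_i)$, which both lie in $(0,1]$. Differentiating the two resolvents shows that, in an eigenbasis of $S$, the derivative of the map multiplies entry $(i,j)$ by $1+(\beta_i\beta_j-\alpha_i\alpha_j)/2$. Its Jacobian $\mathcal J(S)$ is the product of these factors over $i\le j$.

For $p,p'\in[0,1/2]$, we have $1+p-p'\ge(1+p)(1-p')\ge e^{p/2-2p'}$. Therefore

$$\log\mathcal J(S)\ge\frac18\Big(\sum_i\beta_i\Big)^2-\Big(\sum_i\alpha_i\Big)^2=\frac{s^2F_V(t)^2}8-s^2F_V(s)^2.$$

Finally, a change of variables gives $\mathbb E\mathcal J(S)\le\int f(\phi(S))\mathcal J(S)\,dS=1$. $\square$

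The second lemma limits the alignment of the columns of $G$ with the weak directions of $V$.

**Lemma A.2.** *Fix $Y\in\mathbb R^{N\times m}$, $s,y>0$ and a set $J$ of $d$ row indices, and let $V=GY$. With probability at least $1-e^{-y}$,*

$$\sum_{j\in J}g_j^\top R_Vg_j\le\frac{2d}m\Big(\Psi_V+\frac ds\Big)+\frac{3y}{ms}.$$

**Proof.** Let $\Pi$ project $\mathbb R^m$ onto the orthogonal complement of the rows of $Y$ indexed by $J$. Then $V\Pi$ is independent of $(g_j)_{j\in J}$. The matrix $VV^\top-V\Pi V^\top$ is positive semidefinite and has rank at most $d$. Operator monotonicity of the square root and eigenvalue interlacing give

$$R_V\preceq R_{V\Pi}\preceq I/s,\qquad\operatorname{tr}R_{V\Pi}\le\Psi_V+d/s.$$

Given $V\Pi$, the sum $\sum_{j\in J}g_j^\top R_{V\Pi}g_j$ is a weighted sum of independent $\chi_1^2$ variables. Its weight vector $\omega\ge0$ satisfies $\|\omega\|_1=d\operatorname{tr}R_{V\Pi}/m$ and $\|\omega\|_\infty\le1/(ms)$. By Laurent and Massart (2000, Lemma 1), with probability at least $1-e^{-y}$ this sum is at most

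$$\|\omega\|_1+2\|\omega\|\sqrt y+2\|\omega\|_\infty y\le2\|\omega\|_1+3\|\omega\|_\infty y.\qquad\square$$

The last lemma is deterministic. Its weighted norm is in the spirit of relative perturbation theory (Veselić and Slapničar, 1993).

**Lemma A.3.** *Let $V,\Delta,\Delta'\in\mathbb R^{m\times m}$ and $t\ge s>0$. Then*

$$|F_{V+\Delta+\Delta'}(t)-F_V(t)|\le2\|\Delta\|_V\sqrt{\frac{F_V(t)}t}+\frac{4\|\Delta\|_V^2+\operatorname{rank}\Delta'}t.$$

**Proof.** The function $\sigma\mapsto t/(t^2+\sigma^2)$ is monotone on $[0,\infty)$ with values in $(0,1/t]$. By interlacing of singular values, a perturbation of rank $d$ thus changes $F(t)$ by at most $d/t$.

Put $\omega=\|\Delta\|_V$. The matrix $R_V^{1/2}\Delta\tilde R_V^{1/2}$ has at most $4\omega^2$ singular values above $1/2$. Removing them and removing $\Delta'$ accounts for the last term of the claim. It remains to treat $V'=V+R_V^{-1/2}E\tilde R_V^{-1/2}$ with $\|E\|\le1/2$ and $\|E\|_F\le\omega$. Define

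$$H=\begin{bmatrix}0&V\\V^\top&0\end{bmatrix},\quad \tilde E=\begin{bmatrix}0&E\\E^\top&0\end{bmatrix},\quad W=(H^2+s^2I)^{1/4},\quad Q=(H-\mathrm itI)^{-1}.$$

Then $\operatorname{tr}Q=2\mathrm iF_V(t)$. Replacing $V$ by $V'$ replaces $H$ by $H+W\tilde EW$. Since $t\ge s$, we have $\|WQW\|\le1$. The new resolvent $Q'$ therefore satisfies

$$Q'-Q=-QW\tilde E\,(I+WQW\tilde E)^{-1}WQ,$$

where the inverse has norm at most two. Moreover, $\|\tilde E\|_F\le\sqrt2\,\omega$ and

$$\|WQ^2W\|_F^2=2\sum_i\frac{\sigma_i^2+s^2}{(\sigma_i^2+t^2)^2}\le\frac{2F_V(t)}t.$$

The Cauchy–Schwarz inequality gives $|\operatorname{tr}(Q'-Q)|\le4\omega\sqrt{F_V(t)/t}$. Dividing by two proves the claim. $\square$
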